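\documentclass[12pt]{article}

\usepackage{amsfonts, amsthm, amssymb, amsmath}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfr}{\mathbf{r}}

\title{An Elementary Proof of the Generalization Bound\\ for Noisy Quantum Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A quantum kernel method learns a function from the overlaps of the quantum states that encode the data. On a real device these states are noisy, and each overlap is known only through finitely many SWAP-tests. Beigi bounded the generalization error under both imperfections by combining a matrix concentration inequality with a generalization theorem of Huang et al.\ for kernel ridge regression. We prove Beigi's theorem without either tool, under the same assumptions and with explicit constants. Our hypothesis is built in a single pass over the data. Its analysis consists of completing a square and applying the scalar Hoeffding--Azuma inequality twice.
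\end{abstract}

\section{Introduction}

The quantum kernel method~\cite{SK19, Hav+19} represents each data point $x$ by a density matrix $\rho_x$ of dimension $D$. The function to be learned is $f(x)=\tr(\rho_xO)$ for an unknown observable $O$ with $\|O\|\leq 1$, so its values lie in $[-1,1]$. The learner receives independent samples $x_1,\dots,x_N$ from a fixed distribution, together with the labels $y_i=f(x_i)$. It must output a hypothesis $h$ with small \emph{generalization error}
$$\E_x\big[|h(x)-f(x)|\big],$$
where $x$ is a new sample from that distribution. We write $\bfy=(y_1,\dots,y_N)^T$, and $K_{ij}=\tr(\rho_{x_i}\rho_{x_j})$ for the \emph{kernel matrix}. When $K$ is known exactly, Huang et al.~\cite{Huang+21} bound the error of kernel ridge regression in terms of $K$ and $\bfy$.

Suppose now that only the depolarized states
\begin{align}\label{eq:noise}
\tilde\rho_x=(1-p)\rho_x+p\frac ID,\qquad 0\leq p<1,
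\end{align}
can be prepared, and put $\widetilde K_{ij}=\tr(\tilde\rho_{x_i}\tilde\rho_{x_j})$. A SWAP-test on $\tilde\rho_{x_i}$ and $\tilde\rho_{x_j}$ returns a random sign with mean $\widetilde K_{ij}$.\footnote{We use only that the outcome lies in $[-1,1]$ and has this mean. Tests with outcomes in $\{0,1\}$ and mean $\widetilde K_{ij}$ are therefore covered as well.} For each pair the learner runs $m$ tests on independent copies and records their average $\widehat K_{ij}$. Earlier works asked for $m$ of order $N^3$~\cite{Wang+21} or $N^2$~\cite{Peters+21}. Beigi showed that order $N\log N$ is enough.

\begin{theorem}\label{thm:Beigi} \emph{\cite[Theorem 2]{Beigi22}}
In the above setting, let $\lambda>0$, $\lambda'=\max\{1,\lambda\}$, $0<\delta<1$ and
\begin{align}\label{eq:m}
m\geq\frac{8N}{\lambda^2}\log(2N/\delta).
\end{align}
From the training data and the test outcomes one can construct a hypothesis $h$ which, with probability at least $1-\delta$ over both, satisfies
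$$\E_x\big[|h(x)-f(x)|\big]\leq\mathcal O\left(\sqrt{\frac{\lambda'\,\bfy^T(K+\lambda I)^{-1}\bfy}{(1-p)^2N}}+\sqrt{\frac{\log(1/\delta)}{N}}\right).$$
\end{theorem}

\begin{remark}\label{rem:old}
The proof in~\cite{Beigi22}, the only one we know of, has three ingredients. The matrix Hoeffding inequality~\cite{Mackey+14} gives $\widehat K+\frac\lambda2I\succeq\widetilde K$ with high probability. The generalization theorem of~\cite{Huang+21}, which rests on Rademacher complexity, is then applied with $\widehat K+\frac\lambda2I$ in the role of the kernel matrix. Finally, operator monotonicity of the inverse turns the resulting bound into one involving $K$.
\end{remark}

\section{Our contribution}

In ridge regression every coefficient depends on all the samples and all the test outcomes. Both sources of randomness are therefore controlled \emph{uniformly} in~\cite{Beigi22}. Matrix concentration handles all coefficient vectors at once, and Rademacher complexity handles all hypotheses of bounded norm at once.

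Theorem~\ref{thm:Beigi}, however, leaves the choice of $h$ free. We discard the upper triangle of the linear system of ridge regression and put a constant on its diagonal. The coefficients can then be computed one after another, and those computed before the $j$-th sample arrives are independent of that sample and of its tests. As a result, no uniform estimate is needed.

We prove the following explicit form of Theorem~\ref{thm:Beigi}. Here $\clip(t)$ denotes the point of $[-1,1]$ nearest to $t$.

\begin{theorem}\label{thm:main}
Under the assumptions of Theorem~\ref{thm:Beigi}, let $c=1+2\lambda$ and define, for $j=1,\dots,N$ in turn,
\begin{align}\label{eq:alg}
a_j=\frac1c\Big(y_j-\sum_{i<j}a_i\widehat K_{ij}\Big),\qquad
h_j(x)=\clip\Big(\sum_{i<j}a_i\tr(\tilde\rho_{x_i}\tilde\rho_x)\Big).
\end{align}
Then, with probability at least $1-\delta$, the average $h=\frac1N\sum_{j=1}^Nh_j$ satisfies
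\begin{align}\label{eq:main}
\E_x\big[|h(x)-f(x)|\big]\leq\sqrt{\frac{(1+2\lambda)\,\bfy^T(K+\lambda I)^{-1}\bfy}{(1-p)^2N}}+2\sqrt{\frac{\log(1/\delta)}{N}}.
\end{align}
\end{theorem}

Since $1+2\lambda\leq3\lambda'$, this gives Theorem~\ref{thm:Beigi} for the whole range of its parameters. None of the three ingredients in Remark~\ref{rem:old} is used. As in~\cite{Beigi22}, the learner does not need to know $p$. Our hypothesis differs from the ridge regression predictor, about which we make no claim.

The method comes from online learning. The recursion in~\eqref{eq:alg} is the least-mean-squares rule of Widrow and Hoff~\cite{WH60}, run on the estimated kernel. Our bound on its residuals adapts the worst-case analysis of Cesa-Bianchi, Long and Warmuth~\cite{CLW96}. For exact kernels, Zhdanov and Kalnishkan~\cite{ZK11} bound the loss of online ridge regression by the same quadratic form in $\bfy$. Averaging the $h_j$ and applying a martingale inequality is the online-to-batch conversion of Cesa-Bianchi, Conconi and Gentile~\cite{CCG04}. Gradient methods with unbiased kernel estimates appear in~\cite{CSS10}, which bounds the expected regret against a ball of prescribed radius. For quantum kernels they appear in~\cite{GTSW22}, under an empirically supported assumption. What we add is the observation that, under~\eqref{eq:m}, the measurement errors form a vector of norm at most $\lambda\|\bfa\|$, where $\bfa=(a_1,\dots,a_N)^T$, and that the fixed step size $1/(1+2\lambda)$ absorbs any such error.

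\section{Proof of Theorem~\ref{thm:main}}

We quote just one result, a classical inequality for real random variables.

\begin{theorem}\label{thm:HA} \emph{\cite[Lemma A.7]{CL06} (Hoeffding--Azuma inequality)}
Let $Z_1,\dots,Z_n$ be a martingale difference sequence. Suppose that each $Z_k$ lies in an interval that is determined by the past and has fixed length $L_k$. Then, for $t>0$,
$$\Pr\Big[\sum_kZ_k>t\Big]\leq\exp\Big(-\frac{2t^2}{\sum_kL_k^2}\Big).$$
In particular, this applies to independent bounded variables with mean zero.
\end{theorem}

We reveal the randomness in $N$ rounds. Round $j$ reveals first $x_j$, and then the outcomes of the tests on the pairs $(i,j)$ with $i<j$. Thus $a_1,\dots,a_{j-1}$ and $h_j$ are fixed before round $j$. Define the vector $\bfr$ of residuals, the matrix $M$ and the number $Q$ by
$$r_j=y_j-\sum_{i<j}a_i\widetilde K_{ij},\qquad M=(1-p)^2(K+\lambda I),\qquad Q=\bfy^TM^{-1}\bfy.$$
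Here $M$ is positive definite because $K$ is a Gram matrix. The first term on the right of~\eqref{eq:main} equals $\sqrt{cQ/N}$.

We begin with the measurement errors. By~\eqref{eq:alg},
$$r_j-ca_j=\sum_{i<j}a_i\big(\widehat K_{ij}-\widetilde K_{ij}\big).$$
Condition on the earlier rounds and on $x_j$. The right side is then a sum of independent variables with mean zero: for each $i<j$ there are $m$ of them, each in an interval of length $2|a_i|/m$. Consider the event
$$G_j:\qquad (r_j-ca_j)^2\leq\frac{\lambda^2}{N}\sum_{i<j}a_i^2.$$
It is certain if $a_i=0$ for all $i<j$. Otherwise, by Theorem~\ref{thm:HA} and~\eqref{eq:m}, it fails with conditional probability at most
\begin{align}\label{eq:fail}
2e^{-m\lambda^2/(2N)}\leq2\Big(\frac{\delta}{2N}\Big)^4\leq\frac{\delta}{2N}.
\end{align}

Next we bound the residuals. By~\eqref{eq:noise}, $\widetilde K_{ij}=(1-p)^2K_{ij}+(2p-p^2)/D$. The all-ones matrix is positive semidefinite, so $M\preceq\widetilde K+\lambda I$. Expanding the square $(\bfa-M^{-1}\bfy)^TM(\bfa-M^{-1}\bfy)\geq0$ therefore gives
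$$2\bfa^T\bfy\leq Q+\bfa^T\widetilde K\bfa+\lambda\|\bfa\|^2.$$
As $\widetilde K$ is symmetric and $\widetilde K_{jj}\leq1$, it follows that
$$2\bfa^T\bfr=2\bfa^T\bfy-\bfa^T\widetilde K\bfa+\sum_ja_j^2\widetilde K_{jj}\leq Q+(1+\lambda)\|\bfa\|^2.$$
If all the $G_j$ hold, then $\|\bfr-c\bfa\|^2\leq\lambda^2\|\bfa\|^2$. Recalling that $c=1+2\lambda$, we get
\begin{align}
\|\bfr\|^2&=\|\bfr-c\bfa\|^2+2c\,\bfa^T\bfr-c^2\|\bfa\|^2\nonumber\\
&\leq cQ+\big(\lambda^2+c(1+\lambda)-c^2\big)\|\bfa\|^2
= cQ-\lambda(1+\lambda)\|\bfa\|^2\leq cQ.\label{eq:res}
\end{align}

We now pass from residuals to the generalization error. Let $\ell_j(x)=|h_j(x)-f(x)|$, which lies in $[0,2]$. This function is fixed before round $j$, and $x_j$ is a fresh sample. Hence the variables $\E_x[\ell_j(x)]-\ell_j(x_j)$ are martingale differences in intervals of length $2$. By Theorem~\ref{thm:HA}, with probability at least $1-\delta^2$,
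\begin{align}\label{eq:batch}
\sum_j\E_x[\ell_j(x)]\leq\sum_j\ell_j(x_j)+2\sqrt{N\log(1/\delta)}.
\end{align}
Clipping cannot increase the distance to $y_j\in[-1,1]$, so $\sum_j\ell_j(x_j)\leq\sum_j|r_j|\leq\sqrt N\|\bfr\|$. Thus, when~\eqref{eq:batch} and all the $G_j$ hold, the triangle inequality and~\eqref{eq:res} yield
$$\E_x\big[|h(x)-f(x)|\big]\leq\frac1N\sum_j\E_x[\ell_j(x)]\leq\sqrt{\frac{cQ}{N}}+2\sqrt{\frac{\log(1/\delta)}{N}},$$
which is~\eqref{eq:main}. By the union bound this fails with probability at most $\delta/2+\delta^2$. The theorem follows for $\delta\leq1/2$.

For $\delta>1/2$ we multiply the success probabilities instead. Modify the experiment by drawing the test outcomes of each round $j$ conditioned on $G_j$, given $x_j$ and the earlier rounds. All the $G_j$ now hold, and each $x_j$ is still a fresh sample, which is all that~\eqref{eq:batch} requires. So in the modified experiment~\eqref{eq:main} has probability at least $1-\delta^2$. By~\eqref{eq:fail}, each of the $N$ conditionings increases probabilities by a factor of at most $(1-\frac{\delta}{2N})^{-1}$. In the original experiment, then, \eqref{eq:main} has probability at least
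$$\Big(1-\frac{\delta}{2N}\Big)^N(1-\delta^2)\geq\Big(1-\frac\delta2\Big)(1+\delta)(1-\delta)\geq1-\delta.$$
\hfill$\Box$

\begin{remark}
The same number of tests per overlap suffices to evaluate $h$ at a new point $x$. Replace each $\tr(\tilde\rho_{x_i}\tilde\rho_x)$ in~\eqref{eq:alg} by the average of $m$ new SWAP-tests. The argument of each clipping function then acquires an error with mean zero and variance at most $\|\bfa\|^2/m$. When all the $G_j$ hold, \eqref{eq:m} and~\eqref{eq:res} give $\|\bfa\|^2/m\leq\lambda^2\|\bfa\|^2/N\leq cQ/N$. Since clipping is $1$-Lipschitz, the estimate differs from $h(x)$ by at most $\sqrt{cQ/N}$ in expected absolute value. Measurement error at prediction time thus at most doubles the first term of~\eqref{eq:main}.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{SK19} M. Schuld and N. Killoran, Quantum machine learning in feature Hilbert spaces, \emph{Physical Review Letters} \textbf{122}, 040504 (2019).

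\bibitem{Hav+19} V. Havl\'i\v{c}ek, A.D. C\'orcoles, K. Temme, A.W. Harrow, A. Kandala, J.M. Chow, and J.M. Gambetta, Supervised learning with quantum-enhanced feature spaces, \emph{Nature} \textbf{567}, 209--212 (2019).

\bibitem{Huang+21} H.-Y. Huang, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, and J.R. McClean, Power of data in quantum machine learning, \emph{Nature Communications} \textbf{12}, 2631 (2021).

\bibitem{Wang+21} X. Wang, Y. Du, Y. Luo, and D. Tao, Towards understanding the power of quantum kernels in the NISQ era, \emph{Quantum} \textbf{5}, 531 (2021).

\bibitem{Peters+21} E. Peters et al., Machine learning of high dimensional data on a noisy quantum processor, \emph{npj Quantum Information} \textbf{7}, 161 (2021).

\bibitem{Beigi22} S. Beigi, Quantum kernel method in the presence of noise, arXiv:2210.08476 (2022).

\bibitem{Mackey+14} L. Mackey, M.I. Jordan, R.Y. Chen, B. Farrell, and J.A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, \emph{The Annals of Probability} \textbf{42}(3), 906--945 (2014).

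\bibitem{WH60} B. Widrow and M.E. Hoff, Adaptive switching circuits, \emph{IRE WESCON Convention Record}, Part 4, 96--104 (1960).

\bibitem{CLW96} N. Cesa-Bianchi, P.M. Long, and M.K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, \emph{IEEE Transactions on Neural Networks} \textbf{7}(3), 604--619 (1996).

\bibitem{ZK11} F. Zhdanov and Y. Kalnishkan, An identity for kernel ridge regression, arXiv:1112.1390 (2011).

\bibitem{CCG04} N. Cesa-Bianchi, A. Conconi, and C. Gentile, On the generalization ability of on-line learning algorithms, \emph{IEEE Transactions on Information Theory} \textbf{50}(9), 2050--2057 (2004).

\bibitem{CSS10} N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, Online learning of noisy data with kernels, \emph{Proceedings of COLT} (2010), arXiv:1005.2296.

\bibitem{GTSW22} G. Gentinetta, A. Thomsen, D. Sutter, and S. Woerner, The complexity of quantum support vector machines, arXiv:2203.00031 (2022).

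\bibitem{CL06} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press (2006).

\end{thebibliography}

\end{document}
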